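# Training kernel machines with any convex loss in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support vector machines, kernel logistic regression and kernel quantile regression all minimize a convex loss over a reproducing kernel Hilbert space. Even for data in the plane, the known guarantees for this problem are superlinear in the number $n$ of examples, unless the kernel matrix has small rank or the regularization $\lambda$ and accuracy $\varepsilon$ are coarse. We show that in every fixed dimension $d$ the problem can be solved deterministically in $n\log^{O(d)}(n/\lambda\varepsilon)$ operations. The bound holds for arbitrary point sets, for Gaussian, Matérn and rational quadratic kernels of any bandwidth, and for every convex Lipschitz loss given by an evaluation oracle. We reduce training to a nearly linear number of single-point changes to a weighted regression problem. We then show how to find the predictions affected by these changes without inspecting the others.

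## 1 Introduction

Kernel machines are among the basic methods of supervised learning. Their best known instance is the support vector machine, or SVM (Cortes and Vapnik, 1995), and their best known drawback is the cost of training. On noisy data a constant fraction of the examples become support vectors (Steinwart, 2003), and standard solvers scale at least quadratically (Bottou and Lin, 2007).

The training problem is as follows. We are given points $x_1,\dots,x_n\in\mathbb R^d$, convex losses $\ell_1,\dots,\ell_n$, and a kernel $k$ with reproducing kernel Hilbert space $\mathcal H$. We must minimize

$$F(f):=\frac1n\sum_{i=1}^n\ell_i(f(x_i))+\frac\lambda2\|f\|_{\mathcal H}^2 \tag{1}$$

to additive accuracy $\varepsilon$. The hinge loss $\ell_i(u)=(1\mp u)_+$ gives the SVM. Other choices give logistic, quantile, robust and support vector regression.

General interior point methods solve (1) to high accuracy in roughly the time needed to multiply two $n\times n$ matrices (Lee, Song and Zhang, 2019). Accelerated first-order methods need about $(\lambda\varepsilon)^{-1/2}$ products with the kernel matrix (Nesterov, 2005). In fixed dimension each product takes nearly linear time (Greengard and Strain, 1991). For the common choice $\lambda=1/n$, however, the total is about $n^{3/2}$ even at constant accuracy.

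A third approach replaces the kernel matrix by one of low rank (Fine and Scheinberg, 2001; Marteau-Ferey, Bach and Rudi, 2019). Along these lines, Gu, Song and Zhang (2025) train a Gaussian SVM in time $n^{1+o(1)}\log(1/\varepsilon)$ when the radius of the data is small in units of the bandwidth. Low rank is a real restriction even in the plane. The rank is large for a Gaussian kernel of small bandwidth, and for Matérn kernels it grows polynomially with the accuracy at every bandwidth.

When $d$ is at least of order $\log n$, high-accuracy SVM training needs nearly quadratic time under the strong exponential time hypothesis (Backurs, Indyk and Schmidt, 2017; Gu et al., 2025). This leaves open whether nearly linear time is possible in fixed dimension, with no assumption on rank or conditioning.

### 1.1 Our contributions

We answer this question affirmatively. Our running time is nearly linear in $n$ and polylogarithmic in $1/\lambda$ and $1/\varepsilon$. For the standard radial kernels it does not depend on the bandwidth or on the positions of the points. To our knowledge, no such bound was known even for the hinge loss and the Gaussian kernel with $d=2$.

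The proof has two parts.

**(i)** A reduction, valid for every kernel and every convex Lipschitz loss, from (1) to a nearly linear number of single-point changes in a weighted regression problem (Section 4).

**(ii)** A deterministic data structure for this regression problem in fixed dimension. It lists the coordinates of the solution that have moved, in time governed by the total squared movement (Section 3).

The result is a complexity bound. The polylogarithmic factors are large, and we make no claim about practical performance.

### 1.2 Prior work

Our reduction is a path-following method. Updating only the coordinates that have changed appreciably goes back to Karmarkar (1984), and is central to the methods of Cohen, Lee and Song (2019) and Lee et al. (2019). Checking for changes on dyadic time scales is standard in that literature (Lee and Vempala, 2021). Dong, Lee and Ye (2021) combine these ideas with randomized sketches on a tree to solve linear programs of small treewidth, and Gu et al. (2025) treat quadratic programs of small treewidth or rank. Our kernel matrices have neither property.

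Our scheme also differs from these in that it changes one coordinate per step and never accumulates Newton steps. Each iterate solves a single linear system. We smooth the losses by the log-partition construction behind the entropic barrier of Bubeck and Eldan (2015), and we borrow the word "site" from expectation propagation (Minka, 2001).

For linear systems, Schäfer, Sullivan and Owhadi (2021) and Schäfer, Katzfuss and Owhadi (2021) give nearly linear time factorizations for Green's functions of elliptic operators on homogeneously distributed points. The latter paper leaves the analysis of an added diagonal term open. Path following requires such a term, with entries that vary over polynomial ranges.

Our elimination uses local correctors in the manner of Målqvist and Peterseim (2014) and Owhadi (2017). Its analysis uses the conjugation argument of Combes and Thomas (1973). Running a nonlinear iteration on a small, entrywise very accurate factorization of a Gaussian kernel is a technique used by Altschuler, Bach, Rudi and Niles-Weed (2019) and by Gu et al. (2025). We use such factorizations locally and at each scale, built from lattice Gaussians as in Maz'ya and Schmidt (1996).

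### 1.3 Outline of paper

Section 2 gives the algorithm and the main theorem. Section 3 constructs the data structure, Section 4 analyzes the reduction, and Section 5 combines them. Three elementary proofs are in the appendix.

## 2 Main result

### 2.1 Preliminaries and notation

**Problem setup.** The kernel satisfies $k(x,x)=1$, and $K_{ii'}:=k(x_i,x_{i'})$. Each loss $\ell_i:\mathbb R\to[0,\infty)$ is convex and $G$-Lipschitz, and is normalized so that $\ell_i(0)\le1$. We assume $n\ge2$, $G\ge1$ and $\lambda,\varepsilon\in(0,1]$, and set $L:=\log(2nG/\lambda\varepsilon)$.

Time is measured in exact operations on real numbers. Arithmetic, comparisons, $\exp$, $\log$ and loss evaluations have unit cost. Integer parts are used only to set parameters and to locate points in grids.

**Gaussian mixtures.** The algorithm accesses the kernel through the following approximation.

**Definition 1.** A *$(q,\zeta)$-mixture* for $K$ is a function
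$$\sum_{j=1}^q\omega_j\,e^{-\|x-x'\|^2/2\sigma_j^2},\qquad \omega_j\ge0,\quad\sum_j\omega_j\le1,\quad0<\sigma_1\le\dots\le\sigma_q,$$
whose value at each pair $(x_i,x_{i'})$ is within $\zeta$ of $K_{ii'}$.

**Parameters.** Let $J=O(\log n)$ be the least positive integer with $2^J\ge n(J+1)$. Set
$$\eta:=cJ^{-3/2},\qquad\theta:=\frac\eta{6J},\qquad\gamma:=\frac\varepsilon{4n},\qquad H:=\frac G\lambda,$$
$$\mu_{\rm start}:=\frac{H^2}{\gamma\eta^6},\qquad\mu_{\rm end}:=\frac{\eta\varepsilon}n,\qquad M:=\Big(\frac{nG}{\lambda\varepsilon}\Big)^{C_0}.$$
Here $c$ is a sufficiently small absolute constant, and $C_0$ is a sufficiently large one chosen after $c$.

**Sites.** Let $h_i(u):=\ell_i(u)/(n\lambda)+\gamma u^2/2$. For $\alpha\in\mathbb R$ and a *temperature* $\mu>0$, let $m_i(\alpha,\mu)$ and $s_i(\alpha,\mu)$ be the mean and standard deviation of the density on $\mathbb R$ proportional to
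$$\exp\big(-(h_i(u)+\alpha u)/\mu\big).$$
As $\mu\to0$, the equations $(K\alpha)_i=m_i(\alpha_i,\mu)$ become the optimality conditions of (1), up to the small term $\gamma$. A site is a stored linearization of one of these equations.

**Definition 2.** *Site $i$* consists of an anchor $a_i$, a temperature $\mu_i$, and numbers $\bar m_i,\bar s_i$ that approximate $m_i(a_i,\mu_i)$ and $s_i(a_i,\mu_i)$ to within $\eta^2s_i(a_i,\mu_i)$. Given all $n$ sites, define
$$\Lambda_i:=\bar s_i^2/\mu_i,\qquad y_i:=\bar m_i+\Lambda_ia_i,\qquad\alpha:=(K+\Lambda)^{-1}y,\qquad u:=K\alpha,$$
where $\Lambda:=\operatorname{diag}(\Lambda_i)$. The *drift* of site $i$ is $\delta_i:=\sqrt{\Lambda_i/\mu_i}\,(\alpha_i-a_i)$.

Thus $\alpha$ solves a weighted kernel regression problem with labels $y$, and
$$u_i=\bar m_i-\Lambda_i(\alpha_i-a_i)=\bar m_i-\bar s_i\delta_i.\tag{2}$$

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order. The dimension $d$ is fixed, and multiplicative constants in running times may depend on it.

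### 2.2 Main result and proposed algorithm

Algorithm 1 cools the sites in cyclic order, and between coolings it refreshes sites that have drifted. It does not form $\alpha$ until the end. Instead it keeps $(\Lambda,y)$ in a *tracker*, which implicitly holds an approximation $\hat r$ to $r:=\Lambda^{1/2}\alpha$ and has three operations.

- $\textsf{Update}(i)$ changes the pair $(\Lambda_i,y_i)$.
- $\textsf{Query}(i)$ returns $\hat r_i$.
- $\textsf{Compare}(\mathcal D,\mathcal D',T,\vartheta)$ takes two trackers whose data agree outside a set $T$. It returns all $i\notin T$ with $|\hat r_i-\hat r_i'|\ge\vartheta$.

To *refresh* site $i$ at temperature $\mu'$, set $a_i\leftarrow\Lambda_i^{-1/2}\textsf{Query}(i)$ and $\mu_i\leftarrow\mu'$. Then recompute $\bar m_i,\bar s_i$ by one-dimensional integration (Lemma 5), and call $\textsf{Update}(i)$.

> **Algorithm 1: Lazy-Sites**
>
> 1. For each $i$, set $a_i\leftarrow0$, $\mu_i\leftarrow\mu_{\rm start}$, $\bar m_i\leftarrow0$, and compute $\bar s_i$.
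> 2. Build a tracker $\mathcal D$, copies $\mathcal D_0,\dots,\mathcal D_{J-1}$ of it, and empty lists $Q_0,\dots,Q_{J-1}$. Refreshes act on $\mathcal D$.
> 3. For $t=1,2,\dots$, as long as $\max_i\mu_i>\mu_{\rm end}$:
>    - Let $b=t\bmod(J+1)$.
>    - If $b=J$, take the next site $i$ in cyclic order and refresh it at temperature $(1-\eta^2)\mu_i$.
>    - If $b<J$ and $Q_b$ is nonempty, remove a site from $Q_b$ and refresh it at its current temperature.
>    - Then, for every $b\in\{0,\dots,J-1\}$ such that $2^b$ divides $t$, let $T$ be the set of sites refreshed in steps $(t-2^b,t]$. Set $Q_b\leftarrow\textsf{Compare}(\mathcal D,\mathcal D_b,T,\frac\theta2\sqrt{\max_i\mu_i})$, and update $\mathcal D_b$ on $T$ to agree with $\mathcal D$.
> 4. Return $\hat\alpha_i=\Lambda_i^{-1/2}\textsf{Query}(i)$ for $i=1,\dots,n$.

**Theorem 1.** *Given a $(q,M^{-7})$-mixture for $K$, Algorithm 1 runs deterministically in $n(qL)^{O(d)}$ time and space. The function $\hat f:=\sum_i\hat\alpha_ik(x_i,\cdot)$ satisfies*
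$$F(\hat f)\le\min_{f\in\mathcal H}F(f)+\varepsilon.$$

The kernel enters the bound only through $q$, which classical quadrature rules make small.

**Theorem 2.** *Let $\zeta\in(0,1/2]$.*

1. *For the Gaussian kernel one may take $q=1$. For the Matérn and rational quadratic kernels with shape parameter $\nu>0$ and any bandwidth, there is an explicit $(q,\zeta)$-mixture with $q=O_\nu(\log^2(1/\zeta))$.*
2. *Let $k(x,x')=\int e^{-t\|x-x'\|^2}d\pi(t)$ for a probability measure $\pi$ on $[0,\infty)$. Let $\Delta$ be the ratio of the largest to the smallest nonzero distance between the points. Then there is a $(q,\zeta)$-mixture with $q=O(\log(1/\zeta)\log(\Delta/\zeta))$.*

By a theorem of Schoenberg (1938), the second item covers every continuous radial kernel that is positive definite in all dimensions. Its mixture is obtained from the moments of $\pi$ on dyadic intervals. The first item gives the result announced in the abstract.

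**Corollary 1.** *For the Gaussian kernel, and for Matérn (including Laplace) and rational quadratic kernels of fixed shape, problem (1) can be solved to accuracy $\varepsilon$ in deterministic time*
$$n\log^{O(d)}(2nG/\lambda\varepsilon),$$
*uniformly over all point sets, bandwidths and convex $G$-Lipschitz losses.*

By strong convexity, the minimizer $f^*$ satisfies $\sup_x|\hat f(x)-f^*(x)|\le\|\hat f-f^*\|_{\mathcal H}\le\sqrt{2\varepsilon/\lambda}$. So the predictor itself is recovered to high accuracy.

The squared and squared hinge losses are also covered. Any $f$ with objective at most $2$ has $|f|\le2/\sqrt\lambda$. Outside that range, each loss may therefore be replaced by the positive part of its tangent line.

## 3 Tracking a weighted regression via local elimination

This section constructs the tracker.

**Theorem 3.** *Let $M\ge n$, and let a $(q,M^{-7})$-mixture for $K$ be given. There is a vector $\hat r$, depending only on the current $(\Lambda,y)$, such that*
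$$\|\hat r-\Lambda^{1/2}(K+\Lambda)^{-1}y\|\le1/M$$
*whenever*
$$M^{-1}\le\Lambda_i\le M\quad\text{and}\quad|y_i|\le M\quad\text{for all }i.\tag{3}$$
*For some $p=(q\log 2M)^{O(d)}$, a tracker for $\hat r$ can be built in time and space $np$. The operations $\textsf{Update}$ and $\textsf{Query}$ take time $p$, and $\textsf{Compare}$ takes time*
$$p\Big(1+|T|+\vartheta^{-2}\sum_{i\notin T}(\hat r_i-\hat r_i')^2\Big).$$

### 3.1 Preliminaries: local features and decay of the inverse

We first factor each Gaussian into features of bounded support.

**Lemma 1.** *Let $N\ge\log(5d)$ be an integer. For $z\in(\sigma/\sqrt N)\mathbb Z^d$, define*
$$\phi_z(x):=(2/\pi N)^{d/4}e^{-\|x-z\|^2/\sigma^2}\,\mathbf 1\{\|x-z\|_\infty\le\sigma\sqrt N\}.$$
*Then $\big|\sum_z\phi_z(x)\phi_z(x')-e^{-\|x-x'\|^2/2\sigma^2}\big|\le10de^{-N}$ for all $x,x'$.*

The proof is in Appendix A.2. The next lemma holds uniformly over the weights $\Lambda$, so it applies along the whole path.

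**Lemma 2.** *Let $K'$ be the kernel matrix of a mixture of Gaussians of widths at most $\sigma$ and total weight at most $1$. If $\Lambda\succeq I/M$ is diagonal and $M\ge n$, then*
$$\big|(K'+\Lambda)^{-1}_{ii'}\big|\le2M\exp\Big(-\frac{\|x_i-x_{i'}\|}{\sigma\sqrt{\log8M^2}}\Big).$$

*Proof.* Let $\beta:=(\log8M^2)^{-1/2}\le1$. Choose a vector $a$ of length $\beta/\sigma$ with $\langle a,x_i-x_{i'}\rangle=\|a\|\|x_i-x_{i'}\|$, and let $D:=\operatorname{diag}(e^{\langle a,x_l\rangle})$. Let $K_j$ be the kernel matrix of one Gaussian of width $\sigma_j\le\sigma$, and let $\xi\sim\mathcal N(0,\sigma_j^{-2}I)$. Completing the square gives
$$e^{\langle a,x\rangle-\|x\|^2/2\sigma_j^2}=e^{\sigma_j^2\|a\|^2/2}\,\mathbb E\,e^{\mathrm i\langle\xi,x-\sigma_j^2a\rangle}.$$
Hence, for every real unit vector $v$,
$$v^\top DK_jD^{-1}v=e^{\sigma_j^2\|a\|^2/2}\,\mathbb E\Big[\cos(\sigma_j^2\langle\xi,a\rangle)\Big|\sum_lv_le^{\mathrm i\langle\xi,x_l\rangle}\Big|^2\Big].$$

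The argument of the cosine is a centered normal variable of variance at most $\beta^2$. So the cosine is negative with probability at most $2e^{-\pi^2/8\beta^2}\le1/(4M^2)$. The prefactor is at most $2$ and the squared sum is at most $n\le M$. The whole expression is therefore at least $-1/(2M)$.

Summing over the mixture and using $D\Lambda D^{-1}=\Lambda$, we get $v^\top D(K'+\Lambda)D^{-1}v\ge1/(2M)$. Thus $\|D(K'+\Lambda)^{-1}D^{-1}\|\le2M$. The $(i,i')$ entry of this matrix gives the claim. ∎

Let $N$ be the least positive integer such that
$$e^N\ge\kappa^{12},\qquad\text{where }\kappa:=20\,d\,q\,M^5(2N+1)^d.$$
Then $N=O(\log qM)$. Put $\rho:=3N^{3/2}$.

Apply Lemma 1 to each width $\sigma_j$. Let $U_j$ be the matrix with entries $\sqrt{\omega_j}\,\phi_z(x_i)$, with its zero columns removed, and let $\Psi:=[U_1,\dots,U_q,y]$. The columns of $U_j$ have *level* $j$. We identify such a column $z$ with its center and write $\sigma_z:=\sigma_j$. The last column is denoted $*$, and has level $q+1$, an arbitrary center, and $\sigma_*:=\infty$. There are at most $\kappa$ columns.

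Define the neighborhoods
$$\mathcal N_x(\tau):=\{v:\|v-x\|_\infty\le\tau\sigma_v\}.$$
Each contains $*$ and has at most $1+q(2\tau\sqrt N+1)^d$ elements.

Write $\Psi_{>j}$ for the columns of level greater than $j$. For $0\le j\le q$, set
$$A_j:=\Lambda+\sum_{l\le j}U_lU_l^\top,\qquad S^{(j)}:=I+\Psi_{>j}^\top A_j^{-1}\Psi_{>j}.$$
Under (3), $I\preceq S^{(j)}\preceq(1+M\|\Psi\|_F^2)I\preceq\frac\kappa2I$. Partition
$$S^{(j-1)}=\begin{pmatrix}B&E\\E^\top&\cdot\end{pmatrix},$$
where $B$ is the block of level $j$. By the Woodbury identity, $S^{(j)}$ is the Schur complement of $B$ in $S^{(j-1)}$, and
$$B^{-1}=I-U_j^\top A_j^{-1}U_j,\qquad B^{-1}E=U_j^\top A_j^{-1}\Psi_{>j}.\tag{4}$$

**Corollary 2.** *Assume (3). If $z$ has level $j$ and $v\notin\mathcal N_z(\rho)$, then the $(z,v)$ entry of either matrix in (4) has absolute value at most $\kappa^{-11}$.*

*Proof.* Let $K'$ be the kernel matrix of the first $j$ terms of the mixture. Lemma 1 gives $\|A_j^{-1}-(K'+\Lambda)^{-1}\|\le10dM^3e^{-N}$. The supports of $z$ and $v$ are at distance at least $N^{3/2}\sigma_j$, and $N\ge\log8M^2$. By Lemma 2, the entries of $A_j^{-1}$ joining these supports are at most $12dM^3e^{-N}$ in absolute value. Both columns have $\ell_1$ norm at most $M$, and $12dM^5e^{-N}\le\kappa^{-11}$. ∎

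### 3.2 Local elimination

We eliminate the levels from fine to coarse, using only small linear systems. Set $\hat S^{(0)}:=S^{(0)}$. Suppose $\hat S^{(j-1)}$ is given, with blocks $\hat B,\hat E$. For $z$ of level $j$, let $W_z$ be the set of level-$j$ elements of $\mathcal N_z(\rho)$. Define
$$(X_j)_{zv}:=\begin{cases}\big[(\hat B_{W_z,W_z})^{-1}\hat E_{W_z,\cdot}\big]_{zv}&\text{if }v\in\mathcal N_z(\rho),\\0&\text{otherwise,}\end{cases}$$
$$P_j:=\begin{pmatrix}-X_j\\I\end{pmatrix},\qquad\hat S^{(j)}:=P_j^\top\hat S^{(j-1)}P_j.$$
Since $P_j^\top P_j\succeq I$, every $\hat S^{(j)}\succeq I$, so the inverses exist. The product $w:=P_1\cdots P_q$ is a vector with $w_*=1$. We define
$$\hat r:=\Lambda^{-1/2}\Psi w.$$

**Lemma 3.** *Under (3), $\|\hat r-\Lambda^{1/2}(K+\Lambda)^{-1}y\|\le1/M$.*

*Proof.* We first show by induction that
$$S^{(j)}\preceq\hat S^{(j)}\preceq(1+j\kappa^{-11})S^{(j)}.\tag{5}$$
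Assume (5) for $j-1$. Then $\|\hat S^{(j-1)}\|\le\kappa$, and both $\|\hat S^{(j-1)}-S^{(j-1)}\|$ and $\|\hat B^{-1}-B^{-1}\|$ are at most $\kappa^{-9}/2$. We bound the entries of $Z:=X_j-\hat B^{-1}\hat E$.

Let $g:=\hat B^{-1}e_z$. By Corollary 2, the part of $g$ outside $W_z$ has norm at most $\kappa^{-9}/2+\kappa^{-10.5}\le\kappa^{-9}$. Let $g'$ be $(\hat B_{W_z,W_z})^{-1}e_z$, extended by zeros. Among vectors supported on $W_z$, it is the closest to $g$ in the norm defined by $\hat B$. Since $I\preceq\hat B\preceq\kappa I$, we get $\|g-g'\|\le\kappa^{-8.5}$. Hence $|Z_{zv}|\le\kappa^{-7.5}$ for $v\in\mathcal N_z(\rho)$.

For the other $v$, Corollary 2 gives
$$|Z_{zv}|\le\kappa^{-11}+\|\hat B^{-1}\hat E-B^{-1}E\|\le\kappa^{-7.5}.$$
Thus $\|Z\|\le\kappa^{-6.5}$.

Completing the square shows that $\hat S^{(j)}$ is the Schur complement of $\hat B$ in $\hat S^{(j-1)}$, plus the term $Z^\top\hat BZ$. Schur complements are monotone and homogeneous, and $0\preceq Z^\top\hat BZ\preceq\kappa^{-12}I\preceq\kappa^{-11}S^{(j)}$. This proves (5).

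Let $w^\circ$ minimize $v^\top S^{(0)}v$ subject to $v_*=1$. The minimum value is $S^{(q)}$, and $\Psi w^\circ=\Lambda A_q^{-1}y$. Since $w^\top S^{(0)}w=\hat S^{(q)}$,
$$\|\hat r-\Lambda^{1/2}A_q^{-1}y\|^2\le(w-w^\circ)^\top S^{(0)}(w-w^\circ)=\hat S^{(q)}-S^{(q)}\le\kappa^{-9}.$$
Finally, by (3),
$$\big\|\Lambda^{1/2}\big(A_q^{-1}-(K+\Lambda)^{-1}\big)y\big\|\le M^4\|A_q-K-\Lambda\|\le M^5(M^{-7}+10de^{-N}).$$
The total error is at most $\kappa^{-4.5}+M^{-2}+\kappa^{-11}\le1/M$. ∎

### 3.3 Updates are local

Let $\psi_i^{(0)}$ be row $i$ of $\Lambda^{-1/2}\Psi$, and let $\psi_i^{(j)}:=P_j^\top\psi_i^{(j-1)}$. For every $j$,
$$\hat r_i=\langle\psi_i^{(j)},w_{>j}\rangle.\tag{6}$$
Put $\tau_j:=(j+1)^2\rho$. The next lemma does not use (3), and remains true if some rows $\psi_i^{(0)}$ are replaced by zero.

**Lemma 4.**

1. *If $\hat S^{(j)}_{vv'}\ne0$, then $\|v-v'\|_\infty\le(2j+1)\rho\max(\sigma_v,\sigma_{v'})$. The vector $\psi_i^{(j)}$ is supported on $\mathcal N_{x_i}((j+1)\rho)$.*

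*Now change the data at a single point located at $x$, and let $j\ge1$.*

2. *Row $z$ of $X_j$ changes only if $z\in\mathcal N_x(\tau_{j-1}+\rho)$. A summand $(P_j)_{zv}\hat S^{(j-1)}_{zz'}(P_j)_{z'v'}$ of $\hat S^{(j)}_{vv'}$ changes only if $z,z',v,v'\in\mathcal N_x(\tau_j)$.*
3. *The vector $\psi_i^{(j)}$ changes only if $\|x_i-x\|_\infty\le\tau_j\sigma_j$.*

*Proof.* By construction,
$$(P_j)_{zv}\ne0\quad\Longrightarrow\quad\sigma_z\le\sigma_v\ \text{ and }\ \|z-v\|_\infty\le\rho\sigma_v.\tag{7}$$
Item 1 holds for $j=0$ because $2\sqrt N\le\rho$. It follows for all $j$ from (7).

For Item 2, assume inductively that the changed entries of $\hat S^{(j-1)}$ have both indices in $\mathcal N_x(\tau_{j-1})$. This is clear for $\hat S^{(0)}$. Row $z$ of $X_j$ depends only on the rows $W_z$ of $\hat S^{(j-1)}$, which gives the first claim.

A summand that changes is nonzero before or after the change, so its indices obey Item 1 and (7). If its middle factor changes, then $z,z'\in\mathcal N_x(\tau_{j-1})$. If its first factor changes, then $z$ has level $j$ and lies in $\mathcal N_x(\tau_{j-1}+\rho)$. In that case $\sigma_z\le\sigma_{z'}$, so Item 1 gives $z'\in\mathcal N_x(\tau_{j-1}+2j\rho)$. The third factor is symmetric. In every case (7) places all four indices in $\mathcal N_x(\tau_{j-1}+(2j+1)\rho)=\mathcal N_x(\tau_j)$.

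For Item 3, if $\psi_i^{(j-1)}$ changes, use induction; for $j=1$ this means $x_i=x$. Otherwise some row $z$ of $X_j$ in the support of $\psi_i^{(j-1)}$ has changed. Items 1 and 2 then give $\|x_i-x\|_\infty\le(j\rho+\tau_{j-1}+\rho)\sigma_j\le\tau_j\sigma_j$. ∎

### 3.4 Proof of Theorem 3

Accuracy is Lemma 3. Below, "small" means at most $(qN)^{O(d)}$. All sparse objects are stored in balanced search trees.

**The matrices.** We store every $X_j$ and $\hat S^{(j)}$. To perform an update, first change $\hat S^{(0)}$. Then, for $j=1,\dots,q$, recompute the rows of $X_j$ named in Lemma 4, subtract the old values of the summands named there from $\hat S^{(j)}$, and add their new values. This takes small time. By Item 1 of Lemma 4, each index interacts with only a small number of indices of equal or higher level, which gives the space bound.

**Queries.** If $z$ has level $j$, then $w_z=-\sum_v(X_j)_{zv}w_v$. To find $w$ on $\mathcal N_x(\tau)$, compute its level-$j$ entries in $\mathcal N_x(\tau+j\rho)$, for $j=q,\dots,1$. By (7), each step uses only entries already computed. This takes small time when $\tau\le(q+2)\rho$. In particular it gives $\hat r_i=\langle\psi_i^{(0)},w\rangle$.

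**A tree of Gram matrices.** Let $\mathcal Q_0$ be the partition of the data into singletons. For $1\le j\le q$, let $\mathcal Q_j$ be the partition induced by dyadic cubes with side in $(\sigma_j/2,\sigma_j]$. Let $\mathcal Q_{q+1}$ have a single cell. These partitions are nested.

For $0\le j\le q$ and each cell of $\mathcal Q_{j+1}$, build a balanced binary tree whose leaves are the cells of $\mathcal Q_j$ inside it. Its nodes have *level* $j$. If $j<q$, attach its root as the only child of the level-$(j+1)$ node representing that cell. The result is a single tree of depth $O(q\log n)$.

A node $V$ of level $j$ stores
$$\Gamma_V:=\sum_{i\in V}\psi_i^{(j)}\psi_i^{(j)\top}.$$
The points of $V$ lie in a cube of side at most $\sigma_{j+1}$, where $\sigma_{q+1}:=\infty$. So $\Gamma_V$ is supported on the small set $\mathcal N_x((j+2)\rho)$, for any point $x$ of $V$. It can be computed from the children of $V$ in small time, either as a sum or as $P_j^\top\Gamma_{\rm child}P_j$.

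Say that index $i$ *marks* the following nodes:

- its own singleton;
- for each $j\ge1$, the level-$j$ cells whose cubes are within $\ell_\infty$ distance $\tau_j\sigma_j$ of $x_i$;
- all ancestors of these nodes.

Each index marks a small number of nodes. By Item 3 of Lemma 4, an update at $i$ changes none of the vectors that define $\Gamma_V$ at an unmarked node. The update is therefore completed by recomputing the marked nodes from the bottom up. To build the tracker, start with all rows $\psi_i^{(0)}$ equal to zero and perform $n$ updates.

**Comparisons.** Mark the nodes for every $i\in T$. An unmarked node $V$ contains no element of $T$, and its vectors $\psi_i^{(j)}$ are the same in both trackers. By (6), its *mass* is
$$\sum_{i\in V}(\hat r_i-\hat r'_i)^2=(w-w')_{>j}^\top\Gamma_V(w-w')_{>j},$$
which can be evaluated in small time.

Descend from the root, expanding each node that is marked or has mass at least $\vartheta^2$. This reaches every singleton that must be reported. Nodes at the same depth are disjoint, so at most $\vartheta^{-2}\sum_{i\notin T}(\hat r_i-\hat r_i')^2$ unmarked nodes are expanded at each depth. This gives the stated running time. ∎

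## 4 Following the path with stale sites

This section shows that Algorithm 1 keeps all drifts small. It uses only that $K\succeq0$ and that the tracker is accurate under (3). Constants in $O(\cdot)$ are absolute and independent of $c$, except in running times. We write $\delta_i(t)$ for the drift after step $t$.

**Theorem 4.** *At every step $t\ge0$ of Algorithm 1:*

1. *$|\delta_i(t)|\le\eta$ for all $i$.*
2. *The data $(\Lambda,y)$ satisfy (3).*
3. *Each call to $\textsf{Compare}$ at scale $b$ satisfies $\vartheta^{-2}\sum_{i\notin T}(\hat r_i-\hat r_i')^2\le2^b/(J+1)$.*

A *sweep* is a run of $n(J+1)$ consecutive steps. Each site is cooled exactly once per sweep, and all temperatures occurring in a sweep are within a factor $2$ of each other. The minimality of $J$ gives $2^{J-1}<nJ$, so every comparison spans less than a sweep.

Every temperature $\mu$ in the run is at least $\mu_{\rm end}/2$. For $C_0$ large enough we therefore have
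$$1/M\le\eta^2\sqrt\mu.\tag{8}$$

### 4.1 Preliminaries: smoothing a convex loss

We drop the index $i$ in this subsection. The first lemma collects consequences of log-concavity, and is proved in Appendix A.3.

**Lemma 5.** *There is an absolute constant $C$ such that:*

1. *$\partial_\alpha m=-s^2/\mu$, $\ |\partial_\alpha(1/s)|\le C/\mu$, $\ |\mu\,\partial_\mu m|\le Cs$, and $|\mu\,\partial_\mu s|\le Cs$.*
2. *If $|u-m|\le s/C$, then $h(u)+\alpha u\le h(u')+\alpha u'+C\mu$ for all $u'$.*
3. *$|\gamma m+\alpha|\le H$, and $C^{-1}\min(\mu/H,\sqrt{\mu/\gamma})\le s\le C\sqrt{\mu/\gamma}$.*
4. *For $\mu\in[\mu_{\rm end}/2,\mu_{\rm start}]$, both $m$ and $s$ can be computed to within $\eta^2s$ in time $O(L+\eta^{-4})$.*

A drift of order $\eta$ causes a linearization error of order only $\eta^2$. The rest of the analysis exploits this gap.

**Lemma 6.** *Suppose a site of temperature $\mu$ has drift $|\delta|\le\eta$, and let $|\log(\mu'/\mu)|\le2\eta^2$. Then its current coordinates $\alpha,u$ satisfy*
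$$s(\alpha,\mu')=(1+O(\eta))\bar s,\qquad m(\alpha,\mu')=u+O(\eta^2)\bar s.$$

*Proof.* We have $|\alpha-a|\le\eta\mu/\bar s$. By Item 1 of Lemma 5, $1/s(\cdot,\mu)$ varies by at most $C\eta/\bar s$ between $a$ and $\alpha$. So $s(\cdot,\mu)=(1+O(\eta))\bar s$ on that interval. Integrating $\partial_\alpha m$ and using (2),
$$m(\alpha,\mu)=m(a,\mu)-(1+O(\eta))\bar s\delta=u+O(\eta^2)\bar s.$$
By the same item, passing from $\mu$ to $\mu'$ changes $m$ and $s$ by $O(\eta^2)\bar s$. ∎

### 4.2 The effect of one refresh

**Proposition 1.** *Suppose Items 1 and 2 of Theorem 4 hold after step $t-1$. If site $i$ is refreshed at step $t$, then $|\delta_i(t)|=O(\eta^2)$, and $|\delta_l(t)-\delta_l(t-1)|=O(\eta^2)$ for all $l\ne i$.*

*Proof.* Use primes for values after the step. The accuracy of the tracker and (8) give
$$|a_i'-\alpha_i|\le\Lambda_i^{-1/2}/M\le\eta^2\mu_i/\bar s_i.$$
Apply Lemma 6 at temperature $\mu_i'$, and move from $\alpha_i$ to $a_i'$ using Item 1 of Lemma 5. This yields $\bar s_i'=(1+O(\eta))\bar s_i$ and $\bar m_i'=u_i+O(\eta^2)\bar s_i$.

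The old solution therefore violates only equation $i$ of the new system. Precisely, $(K+\Lambda')(\alpha'-\alpha)=\chi e_i$, where
$$\chi:=\bar m_i'-u_i-\Lambda_i'(\alpha_i-a_i')=O(\eta^2)\bar s_i'.$$
Since $K\succeq0$, we have $\sum_l\Lambda_l'(\alpha_l'-\alpha_l)^2\le\chi(\alpha_i'-\alpha_i)$. It follows that
$$\sum_l\Lambda_l'(\alpha_l'-\alpha_l)^2\le\chi^2/\Lambda_i'=O(\eta^4)\mu_i'.$$
All temperatures are comparable, so both claims follow from the definition of the drift and the bound on $|a_i'-\alpha_i|$. ∎

### 4.3 The effect of many refreshes

Adding up the bound above over $2^b$ steps gives a movement of order $\eta^22^b$, which is too large. The next proposition improves this to $\eta^22^{b/2}$, even if some sites are refreshed many times and their weights change greatly.

**Proposition 2.** *Let $0<t'-t\le n(J+1)$, and suppose all drifts are at most $\eta$ in absolute value at times $t$ and $t'$. Let $T$ be the set of sites refreshed in steps $(t,t']$. Then*
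$$\sum_{i\notin T}(\delta_i(t')-\delta_i(t))^2=O(\eta^4|T|).$$

*Proof.* Let $\Delta$ denote the change from $t$ to $t'$. Since $\Delta u=K\Delta\alpha$,
$$\sum_i\Delta\alpha_i\,\Delta u_i\ge0.\tag{9}$$
For $i\notin T$, equation (2) gives $\Delta\alpha_i\Delta u_i=-\mu_i(\Delta\delta_i)^2$. As the temperatures are comparable, it suffices to show that $\Delta\alpha_i\Delta u_i\le O(\eta^4)\mu_i$ for each $i\in T$.

Fix such an $i$, and let $\mu$ be its temperature at time $t$. The site is cooled at most once, so Lemma 6 applies with this $\mu$ at both times. Let $\hat s$ be the larger of $s_i(\alpha_i(t),\mu)$ and $s_i(\alpha_i(t'),\mu)$. Then
$$\Delta u_i=m_i(\alpha_i(t'),\mu)-m_i(\alpha_i(t),\mu)+O(\eta^2)\hat s.$$

Put $\xi:=|\Delta\alpha_i|\hat s/\mu$. At distance $x\mu/\hat s$ from the endpoint where $\hat s$ is attained, Lemma 5 gives $s_i\ge\hat s/(1+Cx)$. So the decreasing function $m_i(\cdot,\mu)$ changes between the endpoints by at least
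$$\hat s\int_0^\xi\frac{dx}{(1+Cx)^2}=\frac{\hat s\,\xi}{1+C\xi}.$$
Therefore
$$\frac{\Delta\alpha_i\Delta u_i}\mu\le-\frac{\xi^2}{1+C\xi}+O(\eta^2)\xi.$$
For $\xi\ge1$ the right side is negative, because $\eta$ is small. For $\xi\le1$ it is at most $-\xi^2/(1+C)+O(\eta^2)\xi\le O(\eta^4)$. ∎

### 4.4 Proof of Theorem 4

We use induction on $t$.

At temperature $\mu_{\rm start}$ and anchor $0$, Item 3 of Lemma 5 gives
$$|m_i|\le H/\gamma=\eta^3\sqrt{\mu_{\rm start}/\gamma}\le\eta^2s_i.$$
So $\bar m_i=0$ is a valid choice. At time $0$ the labels, the vector $\alpha$ and all drifts vanish, and the bound on $\Lambda_i$ given next applies. Now assume the theorem for all steps before $t$.

**Item 2.** Every site satisfies
$$\Omega\big(\min(\mu_{\rm end}/H^2,1/\gamma)\big)\le\Lambda_i\le O(1/\gamma)$$
by Lemma 5. At time $t-1$, Lemmas 5 and 6 give $|\gamma u_i+\alpha_i|\le H+\sqrt{\gamma\mu_{\rm start}}\le2H/\eta^3$. Hence
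$$0\le\gamma\,\alpha^\top u\le-\|\alpha\|^2+2\sqrt nH\eta^{-3}\|\alpha\|,$$
so $\|\alpha\|\le2\sqrt nH/\eta^3$. A new anchor is within $1$ of $\alpha_i$, and $|\bar m_i|\le(|a_i|+2H/\eta^3)/\gamma$. These bounds are polynomial in $nG/\lambda\varepsilon$ and do not involve $M$. So (3) holds if $C_0$ is large enough.

**Item 1.** By Item 3 at earlier steps, a list $Q_b$ has at most $\lfloor2^b/(J+1)\rfloor$ elements when it is created. At least that many of the next $2^b$ steps serve this list. Thus *a site reported at scale $b$ is refreshed within $2^b$ steps*.

Next consider an earlier comparison, made when the largest temperature was $\mu$. For $i\notin T$ we have $\Delta r_i=\sqrt{\mu_i}\,\Delta\delta_i$. If $|\Delta\delta_i|>\theta$, then by (8),
$$|\Delta\hat r_i|\ge\theta\sqrt{\mu/2}-2\eta^2\sqrt\mu\ge\tfrac\theta2\sqrt\mu.$$
Thus *a site outside $T$ whose drift moved by more than $\theta$ is reported*.

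Fix $i$. Let $t_0\le t$ be the time of its last refresh, or $0$ if there was none. Then $t-t_0<n(J+1)\le2^J$, and $|\delta_i(t_0)|=O(\eta^2)$ by Proposition 1. We may assume $t_0<t$.

Call an interval $(t_1,t_1+2^b]$ *good* if
$$2^b\mid t_1,\qquad t_1\ge t_0,\qquad t_1+2^{b+1}\le t.$$
A good interval has $b<J$. Site $i$ was not reported at scale $b$ at its end, since it would then have been refreshed by time $t$. So $\delta_i$ changes by at most $\theta$ across each good interval.

The maximal good intervals partition $(t_0,t-1]$. If a good interval is maximal, its dyadic parent is not good. Then either $t_0\le t_1<t_0+2^b$ or $t-2^{b+2}<t_1\le t-2^{b+1}$. There are thus at most three maximal intervals of each length. Applying Proposition 1 to the final step, we conclude that
$$|\delta_i(t)|\le3J\theta+O(\eta^2)=\eta/2+O(\eta^2)\le\eta.$$

**Item 3.** Consider a comparison at step $t$, and let $\mu$ be the largest current temperature. We have $|T|\le2^b$, and Items 1 and 2 now hold at both ends of the interval. Proposition 2 and (8) give
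$$\sum_{i\notin T}(\Delta\hat r_i)^2\le2\mu\sum_{i\notin T}(\Delta\delta_i)^2+8\eta^4\mu=O(\eta^42^b\mu).$$
Dividing by $\vartheta^2=\theta^2\mu/4$ gives $O(\eta^2J^22^b)=O(c^22^b/J)$. This is at most $2^b/(J+1)$ for small $c$. ∎

## 5 Proof of Theorem 1

**Error analysis.** Let $\alpha,u$ be the vectors of Definition 2 at termination. Put $f:=\sum_i\alpha_ik(x_i,\cdot)$, so that $f(x_i)=u_i$. Let $f^*$ minimize $F$, and write $u_i^*:=f^*(x_i)$.

By Theorem 4 and Lemma 6, each $u_i$ is within $O(\eta^2)$ standard deviations of $m_i(\alpha_i,\mu_i)$. Item 2 of Lemma 5 then gives
$$h_i(u_i)\le h_i(u_i^*)+\alpha_i(u_i^*-u_i)+C\mu_{\rm end}.$$
The reproducing property gives
$$\sum_i\alpha_i(u_i^*-u_i)=\langle f,f^*-f\rangle_{\mathcal H}\le\tfrac12\|f^*\|_{\mathcal H}^2-\tfrac12\|f\|_{\mathcal H}^2.$$
Since $F(f^*)\le F(0)\le1$, we have $(u_i^*)^2\le2/\lambda$. Summing over $i$ and multiplying by $\lambda$,
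$$F(f)\le F(f^*)+\frac{\lambda\gamma}2\sum_i(u_i^*)^2+C\lambda n\mu_{\rm end}\le F(f^*)+\frac\varepsilon4+C\eta\varepsilon\le F(f^*)+\frac\varepsilon2.$$
In particular $\|f\|_{\mathcal H}\le2/\sqrt\lambda$.

By Theorem 3, $\|\hat\alpha-\alpha\|\le M^{-1/2}$, so $\|\hat f-f\|_{\mathcal H}\le\sqrt{n/M}$. Hence $F(\hat f)-F(f)\le(G+3)\sqrt{n/M}\le\varepsilon/2$.

**Runtime analysis.** The algorithm makes $O(\eta^{-2}\log(\mu_{\rm start}/\mu_{\rm end}))=O(J^3L)$ sweeps, and so $O(nJ^4L)$ steps. Since $\log M=O(L)$, Theorem 3 holds with $p=(qL)^{O(d)}$.

A refresh costs $O(p+L+\eta^{-4})$. By Theorems 3 and 4, a comparison at scale $b$ costs $O(2^bp)$, and so does the subsequent update of $\mathcal D_b$. These occur once every $2^b$ steps, so all scales together cost $O(Jp)$ per step on average. Initialization, output and storage each cost $O(nJp+n(L+\eta^{-4}))$. The total is $n(qL)^{O(d)}$. ∎

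## A Omitted proofs

### A.1 Proof of Theorem 2

**Item 1.** With bandwidth $\sigma$ and $r=\|x-x'\|$, the Matérn and rational quadratic kernels equal $\int_{\mathbb R}g(t)\,dt$, where respectively
$$g(t)=\frac1{\Gamma(\nu)}\exp\Big(\nu t-e^t-\frac{\nu r^2}{2\sigma^2}e^{-t}\Big),\qquad g(t)=\frac1{\Gamma(\nu)}\exp\Big(\nu t-e^t-\frac{r^2}{2\nu\sigma^2}e^{t}\Big).$$

We use the following result (Trefethen and Weideman, 2014, Theorem 5.1). Suppose $g$ is analytic in the strip $|\operatorname{Im}t|<a$, tends to zero there uniformly at infinity, and has $L^1$ norm at most $A$ on every horizontal line. Then $|h\sum_jg(jh)-\int g|\le2A/(e^{2\pi a/h}-1)$.

For $a=\pi/3$, both integrands are bounded in modulus by $\Gamma(\nu)^{-1}\exp(\nu\operatorname{Re}t-e^{\operatorname{Re}t}/2)$. So we may take $A=2^\nu$, uniformly in $r$ and $\sigma$. Choose $1/h=O_\nu(\log(1/\zeta))$ and keep the nodes with $|jh|\le O_\nu(\log(1/\zeta))$, so that the total error is at most $\zeta/4$. Each term is a Gaussian in $r$ with positive weight. Taking $r=0$ shows that the weights sum to within $\zeta/4$ of $1$. After normalizing them, the error is at most $\zeta$.

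**Item 2.** Let $r_0$ be the smallest nonzero distance. Clip $t$ to the interval
$$\big[\zeta/(2\Delta^2r_0^2),\ \log(2/\zeta)/r_0^2\big].$$
This changes each entry of $K$ by at most $\zeta/2$. Split the interval into $O(\log(\Delta/\zeta))$ bands of the form $[a,2a)$. On such a band,
$$e^{-tr^2}=e^{-2ar^2}\sum_{l\ge0}\frac{((2a-t)r^2)^l}{l!}.$$
Since $0\le2a-t\le a$, the terms with $l\ge2l_0$ sum to a number in $[0,4^{-l_0}]$, for every $r$.

On each band, replace the clipped measure by its Gauss quadrature rule with at most $l_0$ nodes. This rule has positive weights and is exact for polynomials of degree less than $2l_0$. The total error is therefore at most $4^{-l_0}$, and $l_0=O(\log(1/\zeta))$ suffices. ∎

### A.2 Proof of Lemma 1

First let $d=1$, and write $\bar x:=(x+x')/2$. Without the indicators, Poisson summation gives
$$\sum_z\phi_z(x)\phi_z(x')=e^{-(x-x')^2/2\sigma^2}\sum_{l\in\mathbb Z}e^{-\pi^2Nl^2/2}\cos\big(2\pi l\sqrt N\,\bar x/\sigma\big).$$
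The terms with $l\ne0$ contribute at most $3e^{-4N}$. Since $\sum_ze^{-(x-z)^2/\sigma^2}\le1+\sqrt{\pi N}$, the indicators remove at most
$$2\sqrt{2/\pi N}\,(1+\sqrt{\pi N})\,e^{-N}\le4.5e^{-N}.$$
So the error is at most $5e^{-N}$. In dimension $d$ both sides factor over coordinates, and the error is at most $(1+5e^{-N})^d-1\le10de^{-N}$. ∎

### A.3 Proof of Lemma 5

Let $W(u):=h(u)+\alpha u$, and let $Y$ have density proportional to $e^{-W/\mu}$. The standardized variable $(Y-m)/s$ has a log-concave density $\varphi$. We use the standard fact that, for an absolute constant $C_1$,
$$\varphi(v)\le C_1e^{-|v|/C_1}\ \text{ for all }v,\qquad\varphi(v)\ge1/C_1\ \text{ for }|v|\le1/C_1\tag{10}$$
(see Lovász and Vempala, 2007, Section 5). It implies that the first four moments of $\varphi$ are $O(1)$. It also implies $\int\varphi\log^2\varphi=O(\int\sqrt\varphi)=O(1)$, so that $\operatorname{Var}(W(Y)/\mu)=O(1)$.

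**Item 1.** Differentiating under the integral gives
$$\partial_\alpha m=-s^2/\mu,\qquad\partial_\alpha s^2=-\mathbb E(Y-m)^3/\mu,$$
$$\mu\,\partial_\mu m=\operatorname{Cov}\big(Y,W(Y)/\mu\big),\qquad\mu\,\partial_\mu s^2=\operatorname{Cov}\big((Y-m)^2,W(Y)/\mu\big).$$
The claims follow from the moment bounds and the Cauchy–Schwarz inequality.

**Item 2.** If $|u-m|\le s/C_1$, then by (10) the density at $u$ is at least $C_1^{-2}$ times its maximum. Hence $W(u)-\min W\le2\mu\log C_1$.

**Item 3.** Integration by parts gives $\mathbb EW'(Y)=0$, and $|W'(u)-\gamma u-\alpha|\le H$ almost everywhere. This proves the first claim. Next, the minimizer $u_0$ of $W$ satisfies $|\gamma u_0+\alpha|\le H$, and
$$\gamma v^2/2\le W(u_0+v)-W(u_0)\le2H|v|+\gamma v^2/2.\tag{11}$$
By (10), $s$ is within a constant factor of the reciprocal of the maximum density. That reciprocal equals $\int e^{-(W(u_0+v)-W(u_0))/\mu}dv$, so (11) gives both bounds on $s$.

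**Item 4.** Let $R_0:=\min(\mu/H,\sqrt{\mu/\gamma})$. The point $u_0$ lies in a known interval of length $2H/\gamma$. Ternary search therefore finds $u_1$ with $|u_1-u_0|\le R_0/4$ in $O(L)$ steps. By (11), $W(u_1)\le\min W+\mu$.

By (10), the interval $\{W\le W(u_1)+2\mu\log C_1\}$ contains $[m-s/C_1,m+s/C_1]$ and lies within $O(s)$ of $m$. Starting from $R=R_0$, double $R$ until both points $u_1\pm R$ are outside this interval. By Item 3 this takes $O(L)$ steps and ends with $R=\Theta(s)$.

Now estimate the moments of order $0,1,2$ of $e^{-W/\mu}$ by Riemann sums with spacing $\eta^3R$ on $[u_1-R/\eta,u_1+R/\eta]$. In standardized units, the functions $v^l\varphi(v)$ with $l\le2$ have total variation $O(1)$, by unimodality and (10). The discretization error is thus $O(\eta^3)$, and the tails contribute $O(e^{-\Omega(1/\eta)})$. The resulting estimates of $m$ and $s$ have error $O(\eta^3)s\le\eta^2s$, and they use $O(\eta^{-4})$ evaluations. ∎

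## References

- J. Altschuler, F. Bach, A. Rudi, and J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. *NeurIPS*, 2019.
- A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NeurIPS*, 2017.
- L. Bottou and C.-J. Lin. Support vector machine solvers. In *Large-Scale Kernel Machines*. MIT Press, 2007.
- S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.
- J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 1973.
- C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 1995.
- S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. *STOC*, 2021.
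- S. Fine and K. Scheinberg. Efficient SVM training using low-rank kernel representations. *JMLR*, 2001.
- L. Greengard and J. Strain. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 1991.
- Y. Gu, Z. Song, and L. Zhang. Faster algorithms for structured linear and kernel support vector machines. *ICLR*, 2025.
- N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.
- Y. T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.
- Y. T. Lee and S. Vempala. Tutorial on the robust interior point method. arXiv preprint, 2021.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Mathematics of Computation*, 2014.
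- U. Marteau-Ferey, F. Bach, and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.
- V. Maz'ya and G. Schmidt. On approximate approximations using Gaussian kernels. *IMA Journal of Numerical Analysis*, 1996.
- T. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.
- H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Review*, 2017.
- F. Schäfer, M. Katzfuss, and H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing*, 2021.
- F. Schäfer, T. J. Sullivan, and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Modeling & Simulation*, 2021.
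- I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 1938.
- I. Steinwart. Sparseness of support vector machines. *JMLR*, 2003.
- L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.
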